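\documentclass[letterpaper,onecolumn,10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}

\title{Elementary Duality for Robust Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study data release under Robust Local Differential Privacy, where privacy must hold throughout a $\chi^2$ confidence set. Goseling and Lopuhaä-Zwakenberg turned this requirement into a convex constraint by computing the support function of a set of pairs of conditional distributions. We give a short proof of their formula that uses no convex analysis. One inequality follows from Cauchy--Schwarz and Hölder, and the other from setting a derivative to zero. The argument covers robust utility and robust privacy at once, and needs one auxiliary scalar for each conditional distribution.
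\end{abstract}

\section{Introduction}
This paper concerns the release of a data item $U$ that is correlated with a secret $S$. A randomized version $Y$ of $U$ is regarded as private if
\begin{equation}\label{eq:ldp}
\mathbb{P}(Y=y\mid S=s_1)\le \mathrm{e}^{\varepsilon}\,\mathbb{P}(Y=y\mid S=s_2)
\end{equation}
for all $y,s_1,s_2$. Whether this holds depends on the law of $(S,U)$, which is usually only estimated. Robust Local Differential Privacy (RLDP) \cite{LG21} therefore imposes \eqref{eq:ldp} for every law in a confidence set $\FF$.

Goseling and Lopuhaä-Zwakenberg \cite{GL22} showed that an RLDP protocol of least distortion can be found by convex optimization. The difficulty is that \eqref{eq:ldp} compares two conditional distributions, which are nonlinear functions of the same joint distribution. Their main result \cite[Thm.~4]{GL22} is a formula for the support function of the set of all such pairs. Its proof, the only one we know of, has three stages: i) the set of pairs is described by an inequality, ii) its support function is decomposed by four rules of conjugate calculus from \cite{BHV15}, two of which are strong duality theorems, and iii) the conjugate of $x\mapsto(\sum_j\kappa_j^2/x_j)^{1/2}$ is computed. Robust utility is treated by a separate calculation.

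Our contribution is a direct proof. We bound the worst case from above by an explicit function of two scalars. We then differentiate this function, and read off from its derivative a distribution that comes arbitrarily close to the bound. No conjugate, duality theorem or multiplier rule is used, and we need to know neither the shape of the set of pairs nor that it is convex. Empty cells of the empirical distribution need no separate treatment. The other two theorems proved in \cite{GL22} follow in a few lines each.

Several ingredients have precedents. Duals for a single unconditional expectation over a $\chi^2$ set are derived in \cite{BHWMR13,BGK18}. Shortening such a dual by optimizing out a multiplier is done in \cite[Lemma~1]{DN21} and, for a related $\chi^2$ problem, in \cite[App.~B.5.2]{SA26}. Obtaining nearly optimal dual points from a logarithmic barrier is standard in interior point methods \cite[Sec.~11.2]{BV04}, and is used in \cite{GRTV95} to develop linear programming duality. Our way of assembling conditional distributions into a joint one, \eqref{eq:lift} below, is essentially that of \cite[Lemma~8]{LG21} and \cite[App.~A]{GL22}. None of these results is assumed.

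Section~\ref{sec:model} fixes the model. Section~\ref{sec:robust} states the identity on which the paper rests, and Section~\ref{sec:results} specializes it to utility and privacy. Section~\ref{sec:discussion} concludes. The appendices contain the proofs; the main theorem needs only Appendices~\ref{app:main} and~\ref{app:support}.

\section{Model}\label{sec:model}
We follow the notation of \cite{GL22}. The pair $(S,U)$ takes values in a finite set $\XX=\mathcal{S}\times\UU$, and $\mathcal{P}_{\XX}$ is the set of distributions on $\XX$. Given an empirical distribution $\hat P\in\mathcal{P}_{\XX}$ and a radius $B>0$, put $\beta=\sqrt{B+1}$ and
\begin{equation}\label{eq:F}
\FF=\Big\{P\in\mathcal{P}_{\XX}\ \Big|\ \sum_x\frac{(\hat P_x-P_x)^2}{P_x}\le B\Big\}
=\Big\{P\in\mathcal{P}_{\XX}\ \Big|\ \sum_x\frac{\hat P_x^2}{P_x}\le\beta^2\Big\}.
\end{equation}
The second form follows by expanding the square. Throughout, $0/0=0$ and $a/0=\infty$ for $a>0$. Thus every $P\in\FF$ is positive wherever $\hat P$ is. In applications $B$ is a $\chi^2$ quantile divided by the sample size.

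\begin{definition}[\cite{LG21}]
A protocol $P_{Y|SU}$ is $(\varepsilon,\FF)$-RLDP if \eqref{eq:ldp} holds for all $y,s_1,s_2$ whenever the law of $(S,U)$ lies in $\FF$.
\end{definition}

Here $\varepsilon\ge0$, so only distinct $s_1,s_2$ matter. For these, let
\begin{equation}
\FF_{U|s_1,s_2}=\{(P_{U|s_1},P_{U|s_2})\mid P\in\FF\}.
\end{equation}
This definition presupposes that the marginals $\hat P_{s_1},\hat P_{s_2}$ are positive, and we assume so. Appendix~\ref{app:null} shows that the main theorem persists without this assumption. Individual entries $\hat P_{s,u}$ may always vanish.

\section{Robust optimization}\label{sec:robust}
A linear constraint holds throughout a set $\mathcal{A}$ exactly when it holds in the worst case, which is given by the support function $\delta^*(v|\mathcal{A})=\sup_{a\in\mathcal{A}}v^Ta$. For both $\FF$ and $\FF_{U|s_1,s_2}$, this is the worst case of a sum of conditional expectations. We treat such sums in general.

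Let $E_1,\dots,E_k\subset\XX$ be disjoint events with $\hat P(E_i)>0$, and let $E_0$ be the rest of $\XX$, possibly empty. The index $i$ always runs over $1,\dots,k$. For $v\in\RR^{\XX}$ and $P\in\FF$, put
\begin{equation}
f(P)=\sum_i\EE_P[v\mid E_i],\qquad M_i=\max_{x\in E_i}v_x,\qquad C=\beta-\hat P(E_0)>0.
\end{equation}
Inequalities between vectors are read coordinatewise. For $\theta\in\RR^k$ with $\theta\ge M$, put
\begin{equation}
\lambda_i=\sum_{x\in E_i}\hat P_x\sqrt{\theta_i-v_x},\qquad
\Lambda=\sum_i\lambda_i^{2/3},\qquad
\Psi(\theta)=\sum_i\theta_i-\frac{\Lambda^3}{C^2}.
\end{equation}

\begin{theorem}\label{th:main}
The function $\Psi$ attains its minimum, and
\begin{equation}\label{eq:main}
\sup_{P\in\FF}f(P)=\min_{\theta\ge M}\Psi(\theta).
\end{equation}
\end{theorem}

\section{Closed-form expressions for robustness}\label{sec:results}
We now recover the results of \cite{GL22}, in their original form and with their original numbers.

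\subsection{Robust utility}
For a distortion measure $d$, the expected distortion under $P$ is $v^TP$ with $v_{s,u}=\sum_yP_{y|s,u}d(u,y)$. Its worst case is therefore $\delta^*(v|\FF)$. Theorem~\ref{th:main} with the single event $E_1=\XX$ gives the following.

\begin{theorem}[\cite{GL22}]\label{th:utility}
For every $v\in\RR^{\XX}$,
\begin{equation}\label{eq:utility}
\delta^*(v|\FF)=\min_{c\ge0,\,w\ge v}\Big\{\max_xw_x+c(B+1)-2\sqrt c\sum_x\hat P_x\sqrt{w_x-v_x}\Big\}.
\end{equation}
\end{theorem}

\subsection{Robust privacy}
Take the two events $E_i=\{s_i\}\times\UU$, so that
\begin{equation}
C=\sqrt{B+1}-1+\hat P_{s_1}+\hat P_{s_2}.
\end{equation}
The proof in \cite{GL22} starts from the next description. Here it is a by-product, and nothing else depends on it.

\begin{theorem}[\cite{GL22}]\label{th:projection}
A pair $(R_1,R_2)\in\mathcal{P}_{\UU}^2$ lies in $\FF_{U|s_1,s_2}$ if and only if
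\begin{equation}\label{eq:projection}
\sum_{i=1}^2\sqrt{\sum_u\frac{\hat P_{s_i,u}^2}{R_i(u)}}\le C.
\end{equation}
\end{theorem}

The main theorem is the case $k=2$ of Theorem~\ref{th:main}, written with additional variables.

\begin{theorem}[\cite{GL22}]\label{th:privacy}
For all $v_1,v_2\in\RR^{\UU}$,
\begin{multline}\label{eq:privacy}
\delta^*(v_1,v_2|\FF_{U|s_1,s_2})=\min_{c\ge0,\,w_1\ge v_1,\,w_2\ge v_2}\Bigg\{\sum_{i=1}^2\max_uw_i(u)+cC\\
-(2^{-2/3}+2^{1/3})\,c^{2/3}\sum_{i=1}^2\Big(\sum_u\hat P_{s_i,u}\sqrt{w_i(u)-v_i(u)}\Big)^{2/3}\Bigg\}.
\end{multline}
\end{theorem}

To apply this, set $v_1(u)=P_{y|s_1,u}$ and $v_2(u)=-\mathrm{e}^{\varepsilon}P_{y|s_2,u}$. The protocol is $(\varepsilon,\FF)$-RLDP exactly when \eqref{eq:privacy} is nonpositive for all $y$ and $s_1\ne s_2$. By Theorem~\ref{th:main} with $v_{s_i,u}=v_i(u)$, each of these conditions says that $\Psi(\theta)\le0$ for some $\theta\ge M$.

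\section{Discussion}\label{sec:discussion}
We have derived the support functions of \cite{GL22} from one identity, proved with classical inequalities and a first derivative. The identity also expresses each privacy constraint through two scalars in place of the $2|\UU|+1$ variables of \eqref{eq:privacy}, and it allows any number of disjoint conditioning events.

The set of feasible protocols is unchanged, so the privacy and utility findings of \cite{GL22} apply as they stand. We have not tested whether the shorter formula speeds up a solver. It would also be useful to have an analogue for overlapping events, which arise when several attributes are secret. Both halves of our proof use disjointness.

\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\begin{IEEEproof}
For $\theta>M$ and $P\in\FF$, write $t_x=\theta_i-v_x>0$ for $x\in E_i$, and $T_i=\EE_P[t\mid E_i]>0$. Then
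\begin{equation}\label{eq:fT}
\lambda_i=\sum_{x\in E_i}\hat P_x\sqrt{t_x}>0,\qquad f(P)=\sum_i\theta_i-\sum_iT_i.
\end{equation}

\emph{Upper bound.} Let $z=t/T_i$ on $E_i$ and $z=1$ on $E_0$, so that $\EE_P[z]=1$. By Cauchy--Schwarz and \eqref{eq:F},
\begin{equation}\label{eq:cs}
\hat P(E_0)+\sum_i\frac{\lambda_i}{\sqrt{T_i}}
=\sum_x\hat P_x\sqrt{z_x}
\le\Big(\sum_x\frac{\hat P_x^2}{P_x}\Big)^{1/2}\Big(\sum_xP_xz_x\Big)^{1/2}\le\beta.
\end{equation}
Thus $\sum_i\lambda_i/\sqrt{T_i}\le C$, and Hölder's inequality gives
\begin{equation}\label{eq:holder}
\Lambda=\sum_i\Big(\frac{\lambda_i}{\sqrt{T_i}}\Big)^{2/3}T_i^{1/3}\le C^{2/3}\Big(\sum_iT_i\Big)^{1/3}.
\end{equation}
By \eqref{eq:fT} this says $f(P)\le\Psi(\theta)$, which extends to $\theta\ge M$ by continuity.

\emph{Existence of minima.} For $P=\hat P$, inequality \eqref{eq:cs} holds with $1$ in place of $\beta$. Hence \eqref{eq:holder} holds with $C_0=1-\hat P(E_0)<C$ in place of $C$. With $\rho=C_0^2/C^2<1$ we get
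\begin{equation}\label{eq:growth}
\Psi(\theta)\ge(1-\rho)\sum_i\theta_i+\rho f(\hat P).
\end{equation}
So the continuous function $\Psi$ attains its minimum on $\theta\ge M$. Now fix $\eta>0$. By \eqref{eq:growth}, the smooth function
\begin{equation}\label{eq:barrier}
\Psi(\theta)-\eta\sum_i\log(\theta_i-M_i),\qquad\theta>M,
\end{equation}
tends to $+\infty$ at the boundary of its domain and at infinity, so it has a minimizer too.

\emph{Lower bound.} Let $\theta$ minimize \eqref{eq:barrier}, and put $m_i=C\lambda_i^{2/3}/\Lambda$, so that $\sum_im_i=C$. The vanishing of the $i$-th partial derivative reads
\begin{equation}\label{eq:stationary}
\sum_{x\in E_i}r_x+\frac{\eta}{\theta_i-M_i}=1,\qquad\text{where}\quad
r_x=\frac{\Lambda^2}{C^2\lambda_i^{1/3}}\frac{\hat P_x}{\sqrt{t_x}}=\frac{\lambda_i}{m_i^2}\frac{\hat P_x}{\sqrt{t_x}}.
\end{equation}
This defines a distribution $R_i$ on $E_i$: give mass $r_x$ to each $x$, and add the mass $\eta/(\theta_i-M_i)$ at one point where $v_x=M_i$. At that point $t_x=\theta_i-M_i$. The two expressions for $r_x$ therefore give
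\begin{equation}\label{eq:moments}
\EE_{R_i}[t]=\frac{\Lambda^2\lambda_i^{2/3}}{C^2}+\eta,\qquad
\sum_{x\in E_i}\frac{\hat P_x^2}{R_i(x)}\le\sum_{x\in E_i}\frac{\hat P_x^2}{r_x}=m_i^2.
\end{equation}
Define
\begin{equation}\label{eq:lift}
P_x=\begin{cases}m_iR_i(x)/\beta,&x\in E_i,\\ \hat P_x/\beta,&x\in E_0.\end{cases}
\end{equation}
Since $\sum_im_i+\hat P(E_0)=\beta$, this is a distribution, and
\begin{equation}\label{eq:feasible}
\sum_x\frac{\hat P_x^2}{P_x}\le\beta\Big(\sum_im_i+\hat P(E_0)\Big)=\beta^2.
\end{equation}
So $P\in\FF$. Its conditional distribution on $E_i$ is $R_i$, so \eqref{eq:fT} and \eqref{eq:moments} give
\begin{equation}
f(P)=\sum_i\theta_i-\frac{\Lambda^3}{C^2}-k\eta\ \ge\ \min\Psi-k\eta.
\end{equation}
As $\eta>0$ was arbitrary, \eqref{eq:main} follows.
\end{IEEEproof}

\section{Support functions}\label{app:support}
\begin{IEEEproof}[Proof of Theorem~\ref{th:privacy}]
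With $E_i=\{s_i\}\times\UU$ and $v_{s_i,u}=v_i(u)$, the left side of \eqref{eq:privacy} is $\sup_{\FF}f$. On the right, raising all entries of $w_i$ to $\theta_i=\max_uw_i(u)$ cannot increase the objective, so we may take $w_i$ constant, equal to $\theta_i\ge M_i$. As $2^{-2/3}+2^{1/3}=3\cdot2^{-2/3}$, the objective becomes
\begin{equation}
\theta_1+\theta_2+cC-3(c/2)^{2/3}\Lambda.
\end{equation}
The inequality of arithmetic and geometric means gives
\begin{equation}
\frac{cC}{2}+\frac{cC}{2}+\frac{\Lambda^3}{C^2}\ge3(c/2)^{2/3}\Lambda,
\end{equation}
with equality at $c=2\Lambda^3/C^3$. Hence the minimum over $c\ge0$ is $\Psi(\theta)$, and Theorem~\ref{th:main} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:utility}]
Take $k=1$ and $E_1=\XX$, so that $C=\beta$ and $\Psi(\theta)=\theta-\lambda_1^2/\beta^2$. As before, $w$ may be taken constant, equal to $\theta\ge M_1$. The objective of \eqref{eq:utility} is then $\Psi(\theta)+(\beta\sqrt c-\lambda_1/\beta)^2$. Its minimum over $c\ge0$ is $\Psi(\theta)$, and Theorem~\ref{th:main} applies.
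\end{IEEEproof}

\section{Proof of Theorem~\ref{th:projection}}
\begin{IEEEproof}
Identify $E_i$ with $\UU$, and let $h_i>0$ be the $i$-th term of \eqref{eq:projection}. If $h_1+h_2\le C$, choose $m_i\ge h_i$ with $m_1+m_2=C$. Then \eqref{eq:lift} and \eqref{eq:feasible} provide a $P\in\FF$ with conditionals $R_1,R_2$.

Conversely, suppose that $R_1,R_2$ are the conditionals of some $P\in\FF$. Inequality \eqref{eq:cs} holds for any $t\ge0$ with $T_i>0$, where $\lambda_i=\sum_{x\in E_i}\hat P_x\sqrt{t_x}$. The choice $t_x=\hat P_x^2/R_i(x)^2$ on $E_i$ has $\lambda_i=T_i=h_i^2$, and so $h_1+h_2\le C$.
\end{IEEEproof}

\section{Unobserved secrets}\label{app:null}
Suppose that some of the nonempty events $E_i$ are null, meaning $\hat P(E_i)=0$. Then $f$ is defined only at those $P\in\FF$ with all $P(E_i)>0$. We show that \eqref{eq:main}, and with it \eqref{eq:privacy}, holds for the supremum over these $P$.

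Moving the null events into $E_0$ leaves $C$ unchanged. For the remaining events \eqref{eq:main} holds by Theorem~\ref{th:main}, or reads $0=0$ if none remain. So it suffices to see that each null event adds $M_i$ to both sides. On the right this holds because $\lambda_i=0$.

On the left, a null event adds at most $M_i$. For the reverse inequality, take any $P\in\FF$. Mixing in a small amount of $\hat P$ makes the inequality in \eqref{eq:F} strict, since $p\mapsto1/p$ is convex. Mixing in a sufficiently small amount of the uniform distribution then preserves it and makes every $P(E_i)$ positive. These steps change the conditional expectations on the remaining events by arbitrarily little. Finally, move all the mass of each null event to a point of that event where $v_x=M_i$. This leaves $\sum_x\hat P_x^2/P_x$ unchanged, and each null event now contributes exactly $M_i$.

\end{document}
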